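# Temporal Fair Division of Indivisible Goods with Bounded Recalls

Claude

*Autonomous unpublished manuscript*

**Abstract.** When goods arrive one per round and are never taken back, envy-freeness up to any good cannot always be kept in every round (TEFX). For additive valuations with two common values $0<a<b$, Choi and Li showed that the best approximation ratio is $a/b$. We ask how many past assignments must be revised in a round to do better, and we answer this up to absolute constants.

For every $n\ge2$ agents and every $\alpha\in(a/b,1]$, the worst-case number of recalls per round needed for $\alpha$-TEFX on such goods is $\Theta(\lceil\alpha^2b/a\rceil)$. In particular, exact TEFX costs $\Theta(b/a)$ recalls per round, however many agents and rounds there are. Our algorithms are deterministic, run in polynomial time, and know $a$ and $b$ but nothing about future goods. The lower bound holds even for identical valuations and a known future. For binary additive valuations, we show that one recall per round is necessary and sufficient for a deterministic online algorithm to guarantee exact TEFX.

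## 1 Introduction

An organization that distributes equipment as it arrives is judged on what its members hold today, as well as on what they will hold in the end. Temporal fair division models this by requiring the cumulative allocation to be fair after each round [8, 9, 11]. For envy-freeness up to any good (EFX), the requirement can already fail with two agents and three goods [9].

Choi and Li [8] examined which restrictions on the instance help. For strong binary valuations, they propose a backtracking procedure that revises earlier assignments when EFX is about to fail. For bi-valued goods with values $a<b$, they prove that the optimal approximation ratio is $a/b$. Their backtracking takes place while a known sequence is being planned, so no agent ever returns a good.

The two results suggest letting the revision actually happen. Durable goods can be recalled from one agent and handed to another. With unlimited recalls the barrier $a/b$ disappears, since every bi-valued instance has an EFX allocation [3]. However, recomputing that allocation gives no control over how many goods change hands, and a local repair for one agent may force a repair for the next.

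Our research question is therefore: *how many goods must be recalled in a round to obtain a given approximation of TEFX, and does this number grow with the number of agents or rounds?*

### 1.1 Our Contribution

Table 1 compares our bounds with what is possible without recalls. All valuations are additive, and one good arrives per round.

In Section 2, we prove the lower bound for bi-valued goods and a lemma for counting recalls.

In Section 3, we maintain exact EFX online for binary valuations with one recall per round. The same allocations give every agent her maximin share.

In Section 4, we prove our main result: exact EFX for bi-valued goods can be maintained online with $O(b/a)$ recalls in every round. We then obtain the whole trade-off. For a budget $k$ above an absolute constant, the best ratio is $\Theta(\min\{1,\sqrt{ka/b}\})$. Thus a constant number of recalls already improves $a/b$ to the order of $\sqrt{a/b}$.

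**Table 1.** Optimal worst-case recalls per round for deterministic online algorithms. The bi-valued bounds are also optimal when the future is known.

| Setting | Guarantee | Without recalls | Recalls per round |
|---|---|---|---|
| Binary | TEFX | ✗ online (Theorem 1) | $1$ (Theorem 1) |
| Bi-valued | $\alpha$-TEFX, $\alpha\le a/b$ | ✓ [8] | $0$ [8] |
| Bi-valued | $\alpha$-TEFX, $a/b<\alpha\le1$ | ✗ [8] | $\Theta(\lceil\alpha^2b/a\rceil)$ (Corollary 2) |
| Bi-valued | TEFX | ✗ [8, 9] | $\Theta(b/a)$ (Lemma 1, Theorem 2) |

### 1.2 Related Works

He et al. [11] introduced the counting of reallocations for maintaining envy-freeness up to one good (EF1). Yang [15] bounded their total by the number of rounds times the number of distinct values, up to a constant. These results concern EF1, which does not force an agent to surrender small goods when she receives a large one. Huang and Teh [12] require reallocations to be upgrades, and obtain exact EFX for two additive agents and $1/2$-EFX for more. Their requirement concerns the direction of the changes and ours concerns their number, so the guarantees are incomparable. Bredereck et al. [6] study the complexity of making one given allocation fair by moving few goods. Without reallocation, online algorithms for few-valued instances address EF1 and maximin shares [4, 5, 14], and no positive TEFX ratio holds uniformly over all valuations [7, 8]. Static EFX allocations of bi-valued goods can be computed efficiently [3, 10]. We know of no earlier per-round reallocation bound for exact EFX on these goods that is independent of the numbers of agents and rounds.

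Several ingredients are borrowed. Giving a good to a least-served agent who likes it is the rule of [2, 9]. Our one-recall repair augments along a path of length three, as in dynamic matching [13]. Balancing the high-valued goods first and filling up with the rest is the approach of [1, 10]. Our lower bound extends the instances with small goods followed by a large one in [7, 8, 9]. The proofs below are self-contained.

## 2 Preliminaries

There are agents $N=[n]$, with $n\ge2$, and rounds $t\in[T]$. Good $g_t$ arrives in round $t$, and $O^t=\{g_1,\dots,g_t\}$. Agent $i$ has a nonnegative additive valuation $v_i$. After round $t$, the allocation $A^t=(A^t_1,\dots,A^t_n)$ must partition all of $O^t$. An *online* algorithm chooses $A^t$ without knowing $T$ or the later goods. If several goods arrive together, we process them one at a time, and our upper bounds hold per arriving good.

**Definition 1 ($\alpha$-TEFX).** An allocation $A$ is $\alpha$-EFX if $v_i(A_i)\ge\alpha\,v_i(A_j\setminus\{g\})$ for all $i\neq j$ and all $g\in A_j$. A sequence $A^1,\dots,A^T$ is $\alpha$-TEFX if each $A^t$ is $\alpha$-EFX. We omit $\alpha$ when it is $1$.

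**Definition 2 (Recall).** A good of $O^{t-1}$ is *recalled* in round $t$ if its owners in $A^{t-1}$ and $A^t$ differ.

**Definition 3 (Binary and Bi-valued Valuations).** An instance is *binary* if all values $v_i(g)$ lie in $\{0,1\}$. It is *bi-valued* if they lie in $\{a,b\}$, where $0<a<b$ are known. An agent *likes* a good if she gives it the higher value. A good liked by nobody is *null*.

We scale bi-valued instances to the values $1$ and $p=b/a$. All constants in asymptotic notation are absolute.

**Lemma 1.** *Fix $n\ge2$, $p>1$ and $\alpha\in(1/p,1]$. Suppose every bi-valued instance with identical valuations has an $\alpha$-TEFX sequence with at most $k$ recalls per round. Then $k\ge\max\{1,\alpha^2p/2-2\}$.*

*Proof.* Let $n$ goods of value $1$ arrive, followed by one of value $p$. After round $n$, every agent must hold one good. Without recalls, the last good forces $1\ge\alpha p$. Hence $k\ge1$.

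Now put $s=\lfloor k/\alpha\rfloor+2$, and let $ns$ goods of value $1$ arrive. Some agent holds at least $s$ of them, so every agent holds at least $\alpha(s-1)>k$. Next, a good of value $p$ arrives. Its recipient keeps at least one good of value $1$, while some other agent has value at most $ns/(n-1)\le2s$. Therefore $\alpha p\le2s\le2(k+2)/\alpha$. ∎

**Lists.** Our algorithms keep disjoint lists $B_1,\dots,B_n$, where $B_j$ contains only goods that $j$ likes. The *position* of a good is counted from the bottom of its list and its *depth* from the top, both starting at $1$. The *level* of $j$ is $h_j=|B_j|$, and $j$ *rises* when her level increases by one.

There is also an integer *floor* $H$, which is $0$ except in the proof given in Section 4. Put $z_i=\max\{h_i,H\}$. The *height* of a non-null good is
$$\ell(g)=\min\{z_i: i\text{ likes }g\},$$
and the agents attaining this minimum are its *lowest likers*. In particular, $i$ does not like $g$ if $\ell(g)>z_i$. Agent $j$ is *exposed* if $B_j$ is nonempty and its top good has height less than $h_j$. Levels and the floor will never decrease, so heights never decrease.

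**Plans.** For bi-valued goods, the lists are bookkeeping, and a *plan* turns them into an allocation. A plan for round $t$ consists of disjoint lists $C_j\subseteq O^t$ and strictly increasing, unbounded *key functions* $\kappa_j:\{1,2,\dots\}\to\mathbb R$. The *slot* $(j,s)$ has *rank* $(\kappa_j(s),j)$, and ranks are compared lexicographically. The $t$ slots of least rank are *open* and the others are *closed*. Let $n_j$ count the open slots of $j$.

An allocation *follows* the plan if $|A_j|=n_j$ and $A_j$ contains the bottom $\min\{n_j,|C_j|\}$ goods of $C_j$. These goods are *pinned* to $j$. All other goods are *loose* and may be placed arbitrarily, subject to the bundle sizes.

Key functions $\kappa,\kappa'$ are *within distance $e$*, for an integer $e\ge0$, if $\kappa(s)\le\kappa'(s+e)$ and $\kappa'(s)\le\kappa(s+e)$ for all $s$. Distances add under successive changes.

**Lemma 2.** *Suppose the plans for rounds $t-1$ and $t$ differ by $e$ list insertions and deletions, and the two key functions of each agent $j$ are within distance $e_j$. Put $E=\sum_je_j$. Any allocation following the first plan can be changed into one following the second with at most $2e+6E+3$ recalls.*

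*Proof.* Let $\tau,\tau'$ be the ranks of the first closed slots in the two plans, and let $n_j,n'_j$ be the bundle sizes. If $\tau\le\tau'$, then $n'_j\ge n_j-e_j$ for every $j$. Otherwise, $n'_j\le n_j+e_j$ for every $j$. Since $\sum_j(n'_j-n_j)=1$, both cases give $\sum_j|n'_j-n_j|\le2E+1$.

An insertion, a deletion, or a unit increase of $n_j$ adds at most one good to the set pinned to $j$. Hence at most $e+2E+1$ goods are newly pinned to an agent. Hand them over. The bundles now exceed their target sizes by at most $e+4E+2$ in total. Remove the excess by taking loose goods. Use these goods, together with $g_t$ if it is still unassigned, to fill the short bundles. ∎

When checking fairness, we fix $i\ne j$ and $g\in A_j$, and write $u=v_i(A_i)$ and $w=v_i(A_j\setminus\{g\})$. For bi-valued goods, we repeatedly use
$$w\le n_j-1+(p-1)x\quad\text{if $i$ likes at most $x$ goods of }A_j,\tag{1}$$
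$$u\ge n_i+(p-1)h_i\quad\text{if }B_i\subseteq A_i.\tag{2}$$

## 3 Binary Valuation

We begin with the setting of the backtracking procedure in [8], but we permit null goods and hide the future. An exposed agent cannot safely receive another good, because someone at a lower level may like her whole list. Instead, she takes the new good in place of her top good. The tie-breaking ensures that the displaced good needs no further repair.

**Algorithm 1** (inserts a non-null good $g$ into the lists)

1. If some lowest liker $j$ of $g$ is exposed, replace the top good $g'$ of $B_j$ by $g$, and set $g\gets g'$.
2. Put $g$ on top of the list of its lowest liker with the smallest index.

**Lemma 3.** *Starting from empty lists, Algorithm 1 maintains the following properties.*

*(a) A good in position $s$ has height at least $s-1$.*

*(b) Agent $i$ likes at most $h_i$ goods of $B_j$, unless $h_j=h_i+1$ and $i>j$.*

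*Proof.* We prove two stronger statements by induction.

- (i) A good in position $s$ has height at least $s$, except that a top good may have height $s-1$.
- (ii) If $j$ is exposed, then every lowest liker of her top good is unexposed and has index greater than $j$.

A replacement in Step 1 gives $j$ a top good of height $h_j$, so she becomes unexposed and both statements persist. By (ii), no lowest liker of the displaced good is exposed. Thus, whether or not a replacement occurs, Step 2 handles a good with no exposed lowest liker.

Let $i$ receive it. She was unexposed, so her former top good satisfies (i), and so does her new top good. If $i$ is now exposed, the lowest likers of her new top good are its other former lowest likers. They are unexposed and have larger indices. For any other exposed agent $j$, the top good has height $h_j-1$ both before and after the step. Its set of lowest likers gains nobody and does not contain $i$ afterwards. Since only $i$ can have become exposed, (ii) persists.

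Property (a) follows from (i). If $i$ likes a good of $B_j$ in position $s>h_i$, then (i) gives $s=h_j=h_i+1$, and (ii) gives $i>j$. This proves (b). ∎

**Theorem 1.** *For binary valuations, a deterministic polynomial-time online algorithm guarantees TEFX with at most one recall per round. No deterministic online algorithm does so without recalls, even for two agents and no null goods.*

*Proof.* Run Algorithm 1, give $B_j$ to agent $j$, and give all null goods to agent $n$. Only the displaced good is recalled, and $v_i(A_i)=h_i$. If $i$ envies $j$, Lemma 3(b) gives $h_j=h_i+1$ and $j<i\le n$. Then $A_j=B_j$, and removing any good leaves only $h_i$ goods. Hence the allocation is EFX.

For the lower bound, let both agents like $g_1$, and name the agents so that agent 1 receives it. Then send three goods liked only by agent 1. Giving any of them to agent 1 violates EFX for agent 2. Giving all three to agent 2 violates EFX for agent 1. ∎

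**Corollary 1.** *For binary valuations, the same algorithm gives each agent her maximin share of $O^t$ in every round $t$ (TMMS).*

*Proof.* Lemma 3(b) gives $v_i(O^t)\le h_i+(n-1)(h_i+1)<n(h_i+1)$. So every partition of $O^t$ into $n$ bundles has a bundle worth at most $h_i$ to $i$. ∎

## 4 Bi-valued Goods

With two positive values, even goods that an agent does not like contribute to her envy. An agent whose list moves ahead of the others should therefore pass some old goods to agents at lower levels. The recipient may have to do the same, which can start a long chain.

We execute only $O(p)$ links of these chains in a round. A good whose chain is unfinished must still have an owner, so we lend it to an agent who can hold it without causing an EFX violation. Each executed link produces one such agent. By always working on the unfinished good of least height, we make that agent suitable for all the other unfinished goods.

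**Theorem 2.** *For bi-valued goods with values $0<a<b$, a deterministic polynomial-time online algorithm guarantees exact TEFX with $O(b/a)$ recalls in every round.*

*Proof.* The simpler case $p\le2$ is in Appendix A.1. Assume $p>2$, and put $P=\lceil p\rceil$ and $D=2P+2$. Each non-null good that has arrived is either in a list or *pending*. Let $M$ be the number of null goods so far plus $\sum_jh_j$.

**The floor.** Define the *base keys*
$$\kappa^0_j(s)=\begin{cases}s-1,&s\le h_j,\\ s-1+(p-1)h_j,&s>h_j.\end{cases}$$
The *base prefix* consists of the $M+1$ slots of least rank under these keys. Let $(\mu,j_0)$ be the rank of its last slot, and set $H=\lfloor\mu/p\rfloor$. Agent $j$ is *rich* if $(j,h_j+1)$ lies outside the base prefix, that is, if $(ph_j,j)>(\mu,j_0)$. Every agent with $h_j>H$ is rich.

**Lemma 4.** *When a null good arrives or an agent rises, $\mu$ does not decrease. At most $P$ agents, other than the one who rises, cease to be rich.*

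*Proof.* A null good extends the base prefix by one slot. Suppose instead that $j$ rises, and let $h_j$, $M$ and $\tau=(\mu,j_0)$ denote the old values. Only the key of $(j,h_j+1)$ can decrease, so at most $M+1$ slots now have rank below $\tau$. The new prefix has $M+2$ slots, so its last rank is at least $\tau$.

A slot leaves the prefix only if its rank moves from at most $\tau$ to above $\tau$. The keys that increase all belong to $j$, are spaced one apart, and increase by $p-1$. Thus at most $P-1$ slots leave the prefix, and at most $P$ enter it. ∎

**Valid lists and ready agents.** A list of length $m$ is *valid* if, for each $r$, its good $g$ at depth $r$ satisfies
$$\ell(g)\ge m-\max\{1,\lfloor r/2\rfloor\}.\tag{3}$$
Agent $j$ is *ready* if, for each $r$, the good $g$ at depth $r$ in $B_j$ satisfies the stronger inequality
$$\ell(g)\ge h_j-\lfloor(r-1)/2\rfloor.\tag{4}$$
We use three direct consequences.

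- **(F1)** An agent with $h_j\le H$ is ready. Hence an unready agent is rich and has $z_j=h_j$.
- **(F2)** A ready agent stays ready while her list is unchanged.
- **(F3)** If $j$ is ready and $\ell(g)\ge h_j$, then $B_j$ with $g$ on top is valid.

**Algorithm 2** (advances a pending good $g$, which ceases to be pending)

1. If all lowest likers of $g$ are ready, put $g$ on top of the list of one of them, and stop.
2. Choose an unready lowest liker $j$ of $g$. If $j$ is exposed, replace her top good $g'$ by $g$, put $g'$ on top of the list of a lowest liker of $g'$, and stop.
3. Otherwise, let $g'$ be the deepest good of $B_j$ that violates (4). Delete $g'$, put $g$ on top of $B_j$, and make $g'$ pending.

A call ending in Step 1 or 2 is a *settlement*, in which exactly one agent rises. A call ending in Step 3 is an *exchange*, which changes neither the levels nor the floor.

**Lemma 5.** *Algorithm 2 preserves the following invariant: all lists are valid, and all lowest likers of the top good of an exposed agent are ready. After an exchange, $j$ is ready and rich, and $\ell(g')<h_j=\ell(g)$.*

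*Proof.* Consider an exchange. By (F1), $j$ is rich and $\ell(g)=h_j$. Since $j$ was not exposed, her former top good also has height at least $h_j$. So (4) holds at depths 1 and 2. Any other good above $g'$ moves from a depth $r\ge2$ to depth $r+1$, where (4) is exactly its old inequality (3). Goods below $g'$ keep their depths and satisfy (4) by the choice of $g'$. Hence $j$ is ready, so her list is valid and she is unexposed. Since $g'$ violated (4), we have $\ell(g')<h_j$.

Consider a settlement. A replacement in Step 2 gives $j$ a top good of height $h_j$, so her list is valid and she is unexposed. By the invariant, all lowest likers of the displaced good are ready. Thus, in both Steps 1 and 2, the rising agent receives a good whose lowest likers are all ready, and her new list is valid by (F3). If she is exposed afterwards, the height of that good has not changed. Its lowest likers are then among its other former lowest likers, who remain ready.

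Finally, consider an agent $j'$ whose list is unchanged and who is exposed after the call. Her top good had height $h_{j'}-1$ both before and after it. Each current lowest liker $i$ of that good was therefore a lowest liker before, was ready, and has the same value of $z_i$. The list of a ready agent changes only if she rises. If $i$ rose without changing $z_i$, her new level is at most $H$. So $i$ is still ready, by (F1) or (F2). ∎

The last paragraph also shows that the arrival of a null good preserves the invariant.

**Reserves.** Each pending good $g$ has a *reserve* $R(g)$ of at most $D$ agents. The reserves are disjoint, and we maintain that
$$\text{every }j\in R(g)\text{ is ready, is rich, and has }h_j\le\ell(g).\tag{5}$$
The *debt* is $\Delta=\sum_{g\text{ pending}}(D-|R(g)|)$. Initially all lists are empty and nothing is pending.

**Algorithm 3** (round $t$)

1. If $g_t$ is null, update $M$ and remove from the reserves any agent who is no longer rich. Otherwise, make $g_t$ pending with an empty reserve.
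2. While $\Delta>D$, or some pending good has an empty reserve and height at most $H+1$:
   - (a) Take a pending good $g$ of least height, and move its reserve into a new set $S$.
   - (b) Run Algorithm 2 on $g$. If this is an exchange, add $j$ to $S$ and give $g'$ an empty reserve.
   - (c) Distribute $S$ among the reserves of the pending goods, excluding the good just released by an exchange. Stop when $S$ is exhausted or these reserves are full, and discard the rest of $S$.
   - (d) Remove from the reserves the agent who rose, if any, and all agents who are no longer rich.
3. For each pending good with a nonempty reserve, choose a member as its *host*. Keep the previous host if she has stayed in that reserve.
4. Let $C_j$ be $B_j$ with the good hosted by $j$, if any, on top. Set
$$\kappa_j(s)=\begin{cases}s-1,&s\le|C_j|,\\ s-1+(p-1)h_j,&s>|C_j|.\end{cases}$$
Update the allocation to follow this plan, using Lemma 2.

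Property (5) is preserved. Since $g$ has least height, its reserve members satisfy the level condition for every other pending good. By Lemma 5, so does the agent added in an exchange, who is ready and rich. She was unready before, so she belonged to no reserve. Step 2(d) removes everyone for whom (5) could have failed. By (F3), all lists $C_j$ are therefore valid. A host need not like the good she hosts.

**Lemma 6.** *In each round, the loop makes at most three settlements and at most $D+3$ exchanges. When it ends, at most one pending good has an empty reserve, and such a good has height at least $H+2$.*

*Proof.* The preceding round ended with $\Delta\le D$, so the loop starts with $\Delta\le2D$. Every iteration starts with $\Delta\ge D$. At that moment, the pending goods other than $g$ have total debt $\Delta-D+|R(g)|$.

In a settlement, Step 2(c) reduces this to $\Delta-D$. By Lemma 4, Step 2(d) adds at most $P+1=D/2$. So the debt falls by at least $D/2$. In an exchange, the new debt is $\max\{D,\Delta-1\}\le\Delta$. Consequently there are at most three settlements, and at most $D$ exchanges that start with $\Delta>D$.

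If an exchange starts with $\Delta=D$, the loop condition gives $\ell(g)\le H+1$. The released good then has height $H$ and an empty reserve. The next iteration handles a good of height $H$, whose lowest likers are ready by (F1), so it is a settlement. Hence there are at most three such exchanges.

The final assertion follows from the stopping condition, since two empty reserves would give $\Delta\ge2D$. ∎

We call a pending good without a host the *stray* good. We call $(j,s)$ a *filler slot* if $s>|C_j|$.

**Lemma 7.** *In the plan of Step 4, no host has an open filler slot. Moreover, there is $\nu\in[\mu,\mu+1]$ such that all open slots have key at most $\nu$ and all closed slots have key at least $\nu$.*

*Proof.* Let $c$ be the number of hosts. By Lemma 6, $M+c\le t\le M+c+1$. The keys agree with the base keys, except that one key per host may be lower. So at most $M+c\le t$ slots have key below $\mu$, and all of them are open.

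Next, we exhibit $M+c+1$ slots of rank at most $(\mu+1,j_0)$. The base prefix supplies $M+1$. Suppose a host $j$ has $y$ slots in the base prefix. She is rich, so $y\le h_j$, and her slot $(j,y+1)$ has key $y$ in the plan. Either $y=0$ or $(y-1,j)\le(\mu,j_0)$. In both cases $(y,j)\le(\mu+1,j_0)$. This supplies one further slot per host.

Hence every open slot has rank at most $(\mu+1,j_0)$. The first filler slot of a host $j$ has rank $(ph_j+1,j)$, which exceeds $(\mu+1,j_0)$ because $j$ is rich. So it is closed. Finally, take $\nu$ to be the maximum of $\mu$ and the largest open key. ∎

**Lemma 8.** *Every allocation following the plan of Step 4 is EFX.*

*Proof.* We have $n_j-1\le\kappa_j(n_j)\le\nu$. If $h_i\ge\nu$, then $i$ holds at least $\lceil\nu\rceil$ goods of $B_i$, so $u\ge p\nu\ge w$.

Assume $h_i<\nu$. Then all of $C_i$ is pinned, so the first closed slot of $i$ is a filler slot. By (2), $u\ge\kappa_i(n_i+1)\ge\nu$. Since also $u\ge ph_i$ and $\nu\ge pH$, we obtain
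$$u\ge\max\{\nu,pz_i\}.\tag{6}$$
Moreover $z_i<\nu$, because $h_i<\nu$ and $H\le\nu/p<\nu$.

A loose good in position $s$ of a list $C_{j'}$ corresponds to a closed slot, so $s-1\ge\nu$. By (3), its height is at least $s-1>z_i$, so $i$ does not like it. Thus the only loose good that $i$ can like is the stray good.

**Case 1: $j$ has an open filler slot.** By Lemma 7, $C_j=B_j$. If $i$ likes no loose good, then (1) gives
$$w\le n_j-1+(p-1)h_j=\kappa_j(n_j)\le\nu\le u.$$
Otherwise, $i$ likes the stray good, so $z_i\ge H+2$. Counting that good as well,
$$w\le\nu+p-1\le\mu+p<p(H+2)\le u.$$

**Case 2: $j$ has no open filler slot.** Then $A_j\subseteq C_j$. Put $m=|C_j|$ and $d=m-z_i$. If $d\le1$, then $w\le p(m-1)\le pz_i\le u$. If $i$ likes nothing in $C_j$, then $w=n_j-1\le\nu\le u$.

Otherwise, $d\ge2$ and $i$ likes some good of $C_j$. By (3), every good at depth at most $2d-1$ has height at least $m-(d-1)>z_i$. Hence $i$ likes at most $m-(2d-1)=z_i-d+1$ goods of $C_j$. By (1) and (6),
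$$w\le m-1+(p-1)(z_i-d+1)=pz_i-(p-2)(d-1)\le u.$$
This proves the lemma. ∎

**Counting recalls.** By Lemma 6, the lists $B_j$ undergo $O(P)$ insertions and deletions in a round. A good loses its host only if it is advanced or the host is removed in Step 1 or 2(d). By Lemmas 4 and 6, this happens $O(P)$ times. A good obtains a new host only if it lost one, was the stray good, or became pending in this round. So the lists $C_j$ also undergo $O(P)$ insertions and deletions, and $O(P)$ agents start or stop being hosts.

Suppose a rise changes an agent's base keys from $\kappa$ to $\kappa'$. Then $\kappa'(s)\le\kappa(s)+p-1\le\kappa(s+P)$ and $\kappa(s)\le\kappa'(s+1)$, so the two are within distance $P$. A host's keys are within distance $1$ of her base keys. There are at most three rises, so $E=O(P)$, and Lemma 2 gives $O(P)$ recalls.

Finally, each exchange makes an unready agent ready, and only a rise can make an agent unready. A round therefore also has at most $n+3$ exchanges, so the running time is polynomial even when $p$ is large. This completes the proof of Theorem 2. ∎

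Approximate fairness is cheaper by a factor of order $\alpha^2$. Informally, an agent with about $\alpha p$ small goods can tolerate one extra large good in another bundle. An agent with about $\alpha^2p$ small goods can tolerate a bundle of $\alpha p$ small goods, and her own bundle is cheap to empty. We move the agents from the smaller size to the larger size one at a time. The algorithm and its proof are in Appendix A.2.

**Theorem 3.** *For bi-valued goods with values $0<a<b$ and every $\alpha\in(0,1/3]$, a deterministic polynomial-time online algorithm guarantees $\alpha$-TEFX with $O(\lceil\alpha^2b/a\rceil)$ recalls in every round.*

**Corollary 2.** *Let $n\ge2$, $0<a<b$ and $a/b<\alpha\le1$. The least number of recalls per round that guarantees $\alpha$-TEFX on all bi-valued instances with these parameters is $\Theta(\lceil\alpha^2b/a\rceil)$. This holds both online and when the future is known.*

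*Proof.* Lemma 1 gives the lower bound, since $\max\{1,y/2-2\}\ge\lceil y\rceil/7$ for $y>0$. For the upper bound, use Theorem 3 if $\alpha\le1/3$. Otherwise use Theorem 2, noting that $p<9\alpha^2p$. ∎

## 5 Discussion and Future Works

For bi-valued goods, the worst-case number of recalls per round is determined up to constants by the target ratio and $b/a$. Additional agents, a longer horizon, disagreement among the agents, and ignorance of the future together change it by at most a constant factor.

We have not optimized that factor. Also, Lemma 1 forces only one expensive round, so the optimal *average* number of recalls remains open. Our exact algorithm uses a common ratio $b/a$, and it would be interesting to allow each agent her own two values. Finally, our recalls may lower an agent's utility. We do not know whether the same bounds are compatible with the upgrade requirement of [12].

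## A Appendix

Both algorithms below maintain the lists by Algorithm 1, with $H=0$. They set $C_j=B_j$ and update the allocation by Lemma 2. A round makes at most three list insertions and deletions, and at most one agent rises.

### A.1 Algorithm and Proof of Theorem 2 for $b\le2a$

Use the keys
$$\kappa_j(s)=\begin{cases}s-1,&s\le h_j,\\ s-1+\dfrac{h_j}{h_j+1},&s>h_j.\end{cases}$$
Since $\kappa_j(s)\in[s-1,s)$ at every level, a rise moves the key function by distance at most $1$. Lemma 2 gives $O(1)$ recalls.

Let the first closed slot be $(j_0,\sigma+1)$. Every bundle then has size $\sigma$ or $\sigma+1$. If $h_i\ge\sigma$, then $u\ge p\sigma\ge w$.

Assume $h_i<\sigma$, so that $B_i\subseteq A_i$. A loose non-null good has position greater than $\sigma$, and hence height at least $\sigma$ by Lemma 3(a). So $i$ likes no loose good. If she likes at most $h_i$ goods of $A_j$, then (1), (2) and $n_j-1\le n_i$ give $w\le u$.

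Otherwise, Lemma 3(b) gives $h_j=h_i+1\le\sigma$. The slot $(i,\sigma+1)$ then has a smaller key than $(j,\sigma+1)$, so $n_j\le n_i$. Since $p\le2$,
$$w\le n_i-1+(p-1)(h_i+1)\le n_i+(p-1)h_i\le u.$$
Thus the allocation is EFX. ∎

### A.2 Algorithm and Proof of Theorem 3

Put $Q=\lceil2\alpha p\rceil$ and $q=\lceil\alpha Q\rceil$. Then $1\le q\le Q\le p+1$ and $q\le2\alpha^2p+2$. Call the slot $(j,s)$

- *early* if $s\le q$, and either $h_j=0$ or $s\le h_j$;
- *late* if $s>Q$;
- *middle* otherwise.

Use the keys
$$\kappa_j(s)=\begin{cases}s,&(j,s)\text{ early},\\ q+(n-j)Q+s,&(j,s)\text{ middle},\\ q+nQ+s,&(j,s)\text{ late}.\end{cases}$$
Thus the early slots come first, ordered by $s$. The middle slots follow, one agent at a time from $n$ down to $1$. The late slots come last, again ordered by $s$.

Keys with $s>q$ do not depend on the level, so a rise moves the key function by distance at most $q$. Lemma 2 gives $O(q)=O(\lceil\alpha^2p\rceil)$ recalls.

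Let $(j_0,s_0)$ be the first closed slot. Put $\sigma=q$ if it is middle, and $\sigma=s_0-1$ otherwise. The order of the slots gives the following for every agent $j'$.

- We have $n_{j'}-1\le\sigma Q/q\le\sigma/\alpha$.
- We have $n_{j'}\ge\min\{\sigma,h_{j'}\}$, and $n_{j'}\ge\sigma$ if $h_{j'}=0$.
- If the first closed slot is late, then $Q\le\sigma\le n_{j'}\le\sigma+1$. Otherwise, $n_{j'}\le Q$.

If $h_i\ge\sigma$, then $u\ge p\sigma\ge\alpha p(n_j-1)\ge\alpha w$.

Assume $h_i<\sigma$. Then $B_i\subseteq A_i$. Every loose non-null good has position greater than $\sigma$, so $i$ likes no loose good by Lemma 3(a). By Lemma 3(b) and (1),
$$w\le n_j-1+(p-1)(h_i+1).\tag{7}$$
We will also use that
$$u\ge Q\ \text{ and }\ w\le u+p\quad\Longrightarrow\quad w\le\Bigl(1+\frac1{2\alpha}\Bigr)u\le\frac u\alpha.\tag{8}$$

**Case 1: The first closed slot is late.** Then $u\ge n_i\ge Q$ and $n_j-1\le n_i$. By (2) and (7), $w\le u+p$, so (8) applies.

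In the remaining cases, no late slot is open and $n_j\le Q\le p+1$.

**Case 2: $h_i\ge1$.** By (7), $w\le p(h_i+2)\le3ph_i\le u/\alpha$.

**Case 3: $h_i=0$ and $i$ likes nothing in $A_j$.** Then $w=n_j-1\le\sigma/\alpha\le u/\alpha$.

**Case 4: $h_i=0$ and $i$ likes a good in $A_j$.** Lemma 3(b) gives $h_j=1$ and $i>j$. If $n_j=1$, then $w=0$. Otherwise, $(j,2)$ is an open middle slot. Since $i>j$, all slots $(i,s)$ with $s\le Q$ precede it, so $u\ge Q$. By (7), $w\le Q+p\le u+p$, and (8) applies.

Hence $u\ge\alpha w$ in every case, and the sequence is $\alpha$-TEFX. ∎
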